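# The Price of Convex Terminal Sets in the Path Feasibility Governor for Linear Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Path Feasibility Governor (PathFG) couples a geometric planner to a short-horizon predictive controller. We ask how much time this architecture must lose against minimum-time control when its terminal sets are convex but its design is otherwise the best possible. We answer this for controllable, translation-invariant, discrete-time linear vehicles with bounded inputs and non-position states, moving among known static obstacles in two or more dimensions. Let $\epsilon$ be the clearance and $N$ the horizon, and disregard an additive term independent of the environment. If the vehicle has no zero in $(1,\infty)$, the worst-case loss is a constant factor, uniformly in $\epsilon$ and $N$. Otherwise, it has order exactly $1+\log(1/\epsilon)/N$. The first case needs only new terminal ingredients and a short path with few links. In the second, the lower bound applies to every controller that keeps an $N$-step plan into a convex safe set. The matching design uses time-varying convex constraints that make the vehicle back up and take run-ups.

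## I. Introduction

Navigation among obstacles is commonly divided between a planner, which handles geometry, and a controller, which handles dynamics. The PathFG of Zhang, Liu, and Liao-McPherson [1], building on [2], [3], makes this division rigorous for Model Predictive Control (MPC). It advances the reference along the path as far as the terminal set can follow while still containing the final predicted state. The reference reaches the target in finite time, but the simulations in [1] slow down as the clearance shrinks. This raises a question: is the slowdown caused by the particular terminal sets, or by the architecture?

One family of related methods improves the safe sets or the coupling to the planner. Directional metrics [4] and simplex-shaped motion predictions [5] speed up reference governors in corridors. Recent schemes guarantee convergence in clutter by optimizing a polygonal path inside the MPC [6] or by chaining admissible sets over polytopes [7]. To our knowledge, none of these works bounds its travel time in terms of the minimum time. Such comparisons are classical in offline kinodynamic planning [8], which searches over whole trajectories.

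A second family studies the limits imposed by zeros. Real non-minimum-phase zeros obstruct monotone responses [9] and force a trade-off between undershoot and settling time [10]. Preview reduces their effect on tracking exponentially [11]. Freedom in timing can remove their effect on the $L_2$ error along a path [12], to an extent that depends on the path [13]. These results do not impose the requirement behind the PathFG, namely that a short plan into a safe set be available at every instant.

In this work, we determine the price of that requirement for translation-invariant linear vehicles and convex terminal sets. The answer depends only on whether there is a zero in $(1,\infty)$.

1. Without such a zero, suitable terminal ingredients bring the reference to the end of a polygon with $n$ links and length $L$ in $O(n+L)$ steps, for every clearance and horizon. The linear design of [1] needs at least order $1/\epsilon$ steps in a corridor of width $\epsilon$. Negative and complex unstable zeros affect only the constant.
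2. With such a zero, there are corridors in which an optimal trajectory pays a delay of order $\log(1/\epsilon)$ at most once, while every PathFG with convex terminal sets pays it at every second corner.
3. With designed stage constraints, one such delay can be shared among order $N$ links in every environment. This gives the exact order $1+\log(1/\epsilon)/N$.

Several tools are borrowed. We use Poincaré's positive multiples of polynomials [14] in the spirit of [9], the undershoot identity underlying [10], pre-actuation [11], and output-nulling subspaces [15]. Exponentially growing penalties appear in time-optimal MPC [16], and our volume argument resembles the one for barycentric spanners [17].

Section II states the problem and Section III constructs the controller. Section IV presents the main results, which Section V applies to the quadrotor of [1]. All proofs are in the Appendix.

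*Notation:* $\mathcal B$ is the closed Euclidean unit ball, $[y,y']$ is a segment, and sums of sets are Minkowski sums. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. The letter $c$ denotes positive constants that may change between occurrences. They depend only on the data in Assumption 1 and the number $\gamma$ fixed below.

## II. Problem Formulation

Consider a vehicle with position $y_k\in\mathbb R^d$, $d\ge2$, and dynamics
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is controllable, and a matrix $G$ satisfies $AG=G$ and $CG=I$. The vehicle constraints are $x-GCx\in\mathcal E$ and $u\in\mathcal U$, where $\mathcal E$ and $\mathcal U$ are compact and convex with the origin in their interiors.

Thus $Gw$ is the state of rest at $w$, and $\mathcal E$ limits quantities such as velocity and tilt. The step $y_{k+1}-y_k=C(A-I)(x_k-Gy_k)+CBu_k$ is bounded. We choose the unit of length so that its norm is at most $1$.

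A *task* consists of a closed free space $\Omega\subseteq\mathbb R^d$, a start $a$, and a target $r$, with $x_0=Ga$. A trajectory is *admissible* if all its pairs $(x_k,u_k)$ belong to
$$\mathcal Z(\Omega)=\{(x,u)\mid x-GCx\in\mathcal E,\ u\in\mathcal U,\ [Cx,\,C(Ax+Bu)]\subseteq\Omega\}.$$
The segment condition, which is absent from [1], prevents jumps over thin obstacles. The set $\mathcal Z(\Omega)$ is convex whenever $\Omega$ is.

Throughout, $0<\epsilon\le1/4$. A set $\mathcal S$ has *clearance* $\epsilon$ if $\mathcal S+\epsilon\mathcal B\subseteq\Omega$. The benchmark $T_{\rm opt}$ is the least time from which $y_k\equiv r$, among admissible trajectories whose segments $[y_k,y_{k+1}]$ have clearance $\epsilon$. The *travel time* $T$ of a trajectory is the least time from which $\|y_k-r\|\le\epsilon$ always holds.

*Control objective:* generate an admissible trajectory converging to $Gr$, with $T/T_{\rm opt}$ as small as possible.

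A number $z$ is a *zero* if
$$\begin{bmatrix}A-zI&B\\ C&0\end{bmatrix} \tag{2}$$
does not have full row rank. We call a zero in $(1,\infty)$ an *undershoot zero*. If there is one, let $z_*$ be the smallest, fix any $\gamma\in(1,z_*)$, and set $\Phi(\epsilon)=\log_\gamma(1/\epsilon)$. Otherwise, set $\Phi\equiv0$.

## III. Controller Design

### A. MPC and the Path Feasibility Governor

Fix $N\ge1$ and $\ell(x,u,w)=\|x-Gw\|_Q^2+\|u\|_R^2$, with arbitrary $Q,R\succ0$. Let $p:[0,1]\to\Omega$ be a continuous path from $a$ to $r$.

**Assumption 2.** For each $s\in[0,1]$:

A) The terminal set $\mathcal X_f(s)$ is compact and convex, with $Gp(s)$ in its interior. A closed convex cell $\mathcal K(s)$ satisfies $C\mathcal X_f(s)\subseteq\mathcal K(s)\subseteq\Omega$.

B) The terminal cost $V(\cdot,s):\mathcal X_f(s)\to[0,\infty)$ is convex, lower semicontinuous, and zero at $Gp(s)$.

C) Each $x\in\mathcal X_f(s)$ has a terminal input $u$ such that $(x,u)\in\mathcal Z(\Omega)$, $x^+=Ax+Bu\in\mathcal X_f(s)$, and $V(x^+,s)\le V(x,s)-\ell(x,u,p(s))$.

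Unlike [1], we require no continuity in $s$ and no continuity of the optimal cost. The governor is that of [1]:
$$s_k=\max\{s\in[0,1]\mid \xi_{N|k-1}\in\mathcal X_f(s)\}. \tag{3}$$
The plan $(\xi_{\cdot|k},\mu_{\cdot|k})$ solves the optimal control problem (OCP)
$$\begin{aligned}\min_{\xi,\mu}\quad&V(\xi_N,s_k)+\sum_{i=0}^{N-1}\ell(\xi_i,\mu_i,p(s_k))\\ \text{s.t.}\quad&\xi_0=x_k,\quad \xi_{i+1}=A\xi_i+B\mu_i,\\ &(\xi_i,\mu_i)\in\mathcal Z_{i|k},\quad \xi_N\in\mathcal X_f(s_k),\end{aligned} \tag{4}$$
and $u_k=\mu_{0|k}$. The plan at time $-1$ rests at $Ga$. Since $\xi_{N|k}\in\mathcal X_f(s_k)$, the sequence $s_k$ is nondecreasing. Let $k^*$ be the first time at which $s_k=1$.

The stage sets $\mathcal Z_{i|k}$ are closed subsets of $\mathcal Z(\Omega)$. The *exact rule* takes them equal to $\mathcal Z(\Omega)$. The *corridor rule* makes (4) convex: it starts with $\mathcal Z_{i|0}=\mathcal Z(\mathcal K(s_0))$ and sets
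$$\mathcal Z_{i|k}=\mathcal Z_{i+1|k-1}\quad(i<N-1),\qquad \mathcal Z_{N-1|k}=\mathcal Z(\mathcal K(s_k)). \tag{5}$$

A *convex design* is a path, terminal ingredients satisfying Assumption 2, and any rule for the stage sets, such that (3) and (4) always have solutions along the closed loop.

*Remark 1.* The linear design of [1] uses sublevel sets of one fixed quadratic form. In a corridor of width $O(\epsilon)$, their position projections have diameter $O(\epsilon)$. Consecutive terminal sets intersect by (3), so $k^*+1$ is at least of order $\|r-a\|/\epsilon$, whatever the horizon.

### B. Terminal Ingredients

We begin with a contractive set that is thin in position but not along the stable zero dynamics. Let $\mathcal V\subseteq\ker C$ be the subspace of initial states of square-summable trajectories $(x,u)$ of (1) with $y\equiv0$.

**Lemma 1.** Under Assumption 1, there are a gain $K$, a matrix $P\succ0$, and $\theta<1$ with the following properties. For every $\delta\in(0,1]$, the norm
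$$|x|_\delta=\max\{\|x\|_P,\ \operatorname{dist}_P(x,\mathcal V)/\delta\}$$
satisfies $|A_Kx|_\delta\le\theta|x|_\delta$, where $A_K=A+BK$. Every $x$ in its unit ball $\mathcal N$ satisfies $x-GCx\in\frac12\mathcal E$, $Kx\in\frac12\mathcal U$, and $\|Cx\|\le\delta/2$.

*Proof.* See Appendix A.

Suppose the planner returns a polygon $w_0=a,\dots,w_n=r$ of clearance $\epsilon$. Append $w_{n+1}=r$, choose a width $\delta\le\epsilon$, and let
$$\mathcal K_j=[w_{j-1},w_j]+\delta\mathcal B,\qquad 1\le j\le n+1.$$
A *$j$-maneuver* is a trajectory of $\tau_j$ steps in $\mathcal Z(\mathcal K_j)$ that ends in $Gw_j+\frac12\mathcal N$, where $\tau_j$ is supplied by Lemma 2. Let $\mathcal X_j$ be the set of initial states of $j$-maneuvers.

Set $\psi_j(x)=\max\{0,|x-Gw_j|_\delta-\frac12\}$, and let $P_f$ solve $P_f-A_K^\top P_fA_K=Q+K^\top RK$. Define
$$V_j(x)=\min\Big\{\|x_{\tau_j}-Gw_j\|_{P_f}^2+\sum_{t=0}^{\tau_j-1}\big[\ell(x_t,u_t,w_j)+\omega_j^{t+1}\psi_j(x_t)\big]\Big\}, \tag{6}$$
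where the minimum is over $j$-maneuvers from $x$.

To specify $\omega_j$, let $S_j$ bound the quadratic part of (6) over all $j$-maneuvers. Let it also bound $\sum_i\ell(\xi_i,\mu_i,w_j)$ over all admissible $N$-step plans ending in $\mathcal X_j$. Both families are bounded. With $\bar\psi_j=\max_{\mathcal X_j}\psi_j$, take
$$\omega_j=2+10S_j+2\tau_j\bar\psi_j. \tag{7}$$

Finally, let $p$ interpolate the values $w_j$ affinely between the parameters $\sigma_j=j/(n+1)$. At the *nodes* $\sigma_1,\dots,\sigma_{n+1}$, use $\mathcal X_j$, $V_j$, and $\mathcal K_j$. At every other $s$, use the set $Gp(s)+\frac12\mathcal N$, the cost $\|x-Gp(s)\|_{P_f}^2$, and the cell of the next node.

**Lemma 2.** Under Assumption 1, there are integers $1\le\tau_j\le c(1+\|w_j-w_{j-1}\|)+\Phi(\delta)$ such that
$$Gw_{j-1}+\mathcal N\subseteq\mathcal X_j,\qquad G[w_{j-1},w_j]+\tfrac12\mathcal N\subseteq\mathcal X_j. \tag{8}$$
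The resulting ingredients satisfy Assumption 2, and (3) selects only nodes.

*Proof.* See Appendix B.

## IV. Theoretical Analysis

Our first result changes neither the governor nor the stage cost.

**Theorem 1 (Travel Time).** Let Assumption 1 hold, and let a polygon with $n$ links, length $L$, and clearance $\epsilon$ join $a$ to $r$. Use the ingredients of Section III-B with $\delta=\epsilon$, any $N\ge1$, and either the exact or the corridor rule. Then the closed loop is well defined and admissible, $x_k\to Gr$, and
$$k^*\le c(n+L)+n\Phi(\epsilon).$$
Under the corridor rule, also $T\le k^*+N$.

*Proof.* See Appendix C.

The positions of an optimal trajectory form a polygon of clearance $\epsilon$ with $n+L\le2T_{\rm opt}$. Hence, without undershoot zeros, a planner that minimizes the purely geometric quantity $n+L$ yields $k^*\le cT_{\rm opt}$.

Next, we show that undershoot zeros rule this out. Call a state *$N$-certified* if it starts an infinite admissible trajectory whose positions from time $N$ onward lie in one convex subset of $\Omega$. Every state visited by a convex design is $N$-certified: follow the plan and then the terminal inputs.

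**Theorem 2 (Lower Bound).** Let Assumption 1 hold, and let $z$ be an undershoot zero. For every $\epsilon$ and all integers $N,J\ge1$, there is a task in a corridor with $2J$ corners such that
$$T_{\rm opt}\le c\big(JN+\log(1/\epsilon)\big),$$
whereas every admissible trajectory from $Ga$ whose states are all $N$-certified has
$$T\ge J\max\Big\{N,\ \log_z\frac{z-1}{4z\epsilon}\Big\}. \tag{9}$$
If the rank of (2) drops by at least two at $z$, the factor $J$ in (9) can be replaced by $2J$. Both lower bounds persist if the segment condition is weakened to $y_k\in\Omega$, for the trajectory and its certificates.

*Proof.* See Appendix D.

Theorem 2 does not refer to the update (3). It therefore also covers governors that use the whole feasible set of (4), and MPC with a terminal equilibrium constraint as in [6], when applied to (1). If the rank drops by at least two at $z_*$, it further shows that Theorem 1 cannot hold with any $\gamma>z_*$.

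The following theorem matches the lower bound at every horizon.

**Theorem 3 (Run-Ups).** Let Assumption 1 hold, and let a polygon with $n$ links, length $L$, and clearance $\epsilon$ join $a$ to $r$. For every $N\ge1$, there is a convex design with time-varying convex stage sets such that $x_k\to Gr$ and
$$T\le c\,(n+L+N)\Big(1+\frac{\log(1/\epsilon)}N\Big).$$

*Proof.* See Appendix E.

The reference in this design moves only forward, but the vehicle shuttles over the links behind it. A link provides room for pre-actuation along its own direction, however narrow the corridor is. Each lap either completes a block of order $N$ links or multiplies the volume of the available pre-actuation by a factor exponential in $N$.

To summarize these results, define the *price* $\rho(\epsilon,N)$ as the infimum of all $\rho\ge0$ for which there is a task-independent number $T_0$ with the following property: every task with $T_{\rm opt}<\infty$ has a convex design of horizon $N$ with $T\le\rho T_{\rm opt}+T_0$. The number $T_0$ may depend on $\epsilon$ and $N$.

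**Corollary 1 (Price of Convex Terminal Sets).** Let Assumption 1 hold, $0<\epsilon\le1/4$, and $N\ge1$. Without undershoot zeros, $\rho(\epsilon,N)\le c$. Otherwise,
$$\frac1c\Big(1+\frac{\log(1/\epsilon)}N\Big)\le\rho(\epsilon,N)\le c\Big(1+\frac{\log(1/\epsilon)}N\Big).$$

*Proof.* Apply Theorems 1 and 3 with $n+L\le2T_{\rm opt}$. For the lower bound, let $J\to\infty$ in Theorem 2, and note that the maximum in (9) is at least $(N+\log(1/\epsilon))/c$. ∎

With an undershoot zero, a horizon of order $\log(1/\epsilon)$ is therefore necessary and sufficient for a bounded price.

*Remark 2 (Implementation).* Representing (6) adds $\tau_j$ stages, all in one convex cell, to the OCP. Without undershoot zeros and with links of length at most $1$, this number is bounded independently of $\epsilon$. The weights (7) can be very large, and we make no claim about numerical conditioning or robustness to disturbances.

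## V. Motion Planning for a Quadrotor

Consider the linearized quadrotor of [1], sampled by zero-order hold with period $t_s=0.1$ s. Each horizontal channel has the form $\ddot p=a_g\phi$, $\dot\phi=u$, where $\phi$ is the tilt and $a_g=9.81\ \mathrm{m/s^2}$. The vertical channel is a double integrator, and yaw does not affect position.

Suppose the sphere used for collision checking is centered a distance $\zeta\ge0$ below the center of mass, for example to enclose a gripper. The linearized horizontal output is then $p-\zeta\phi$. Assumption 1 holds, with position limits included in $\Omega$. The sampled horizontal transfer function is
$$t_s\,\frac{\zeta_0(z^2+4z+1)-\zeta(z-1)^2}{(z-1)^3},\qquad \zeta_0=\frac{a_gt_s^2}{6}\approx1.6\ \text{cm}.$$
The vertical channel has its only zero at $-1$. The ratio $(z-1)^2/(z^2+4z+1)$ increases from $0$ to $1$ on $(1,\infty)$, so an undershoot zero exists exactly when $\zeta>\zeta_0$.

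The model in [1] has $\zeta=0$. Its price is bounded for all clearances and horizons, despite the unstable zero $-2-\sqrt3$. For $\zeta=5$ cm, both horizontal channels have the zero $z_*\approx4.70$. At any fixed horizon, the price then grows like $\log(1/\epsilon)$.

## VI. Conclusion

For the linear vehicles of Assumption 1, a fixed-horizon PathFG with convex terminal sets can stay within a clearance-independent factor of minimum time exactly when there is no zero in $(1,\infty)$. With such a zero, the best factor has order $1+\log(1/\epsilon)/N$. It remains open whether the corridor rule alone attains this order, and what replaces the zero condition for nonlinear vehicles.

## Appendix

### A. Proof of Lemma 1

For $x_0\in\mathcal V$, take the trajectory with $y\equiv0$ of least $\ell_2$ norm. It is unique and linear in $x_0$, and its tails are again minimal. It is therefore generated by a linear feedback that leaves $\mathcal V$ invariant and is stable on $\mathcal V$.

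Extend this feedback linearly to the state space. The system induced on the quotient by $\mathcal V$ is controllable, so adding a gain that vanishes on $\mathcal V$ makes $A_K$ Schur stable.

Choose $P$ and $\theta<1$ with $\|A_Kx\|_P\le\theta\|x\|_P$. Since $A_K\mathcal V\subseteq\mathcal V$, the distance to $\mathcal V$ contracts by the same factor. Scale $P$ so that $\|x\|_P\le1$ implies $x-GCx\in\frac12\mathcal E$, $Kx\in\frac12\mathcal U$, and $\|Cx\|\le\frac12$. Because $C\mathcal V=\{0\}$, we then have $\|Cx\|\le\frac12\operatorname{dist}_P(x,\mathcal V)$. ∎

### B. Proof of Lemma 2

We first reduce the dynamics to a moving average and one divisibility condition. A *command* is a sequence $g_t\in\mathbb R^d$, $t\in\mathbb Z$, that is constant for $t\le0$ and for large $t$. Its increments form the vector polynomial $\Delta g(q)=\sum_t(g_t-g_{t-1})q^t$.

**Lemma 3 (Commands).** There exist $\lambda\in(0,1]$, weights $\pi_0,\dots,\pi_D\ge0$ with sum $1$, and a real polynomial $b$ whose roots are the reciprocals of the undershoot zeros, such that the following holds. Call a command *executable* if $b$ divides $\Delta g$ and all its increments have norm at most $\lambda$. Each executable command determines a trajectory of (1) with these properties:

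A) $x_0=Gg_0$ and $y_t=\sum_{i=0}^D\pi_ig_{t-i}$.

B) $x_t-Gy_t\in\frac12\mathcal E$ and $u_t\in\frac12\mathcal U$.

C) If $g_t=w$ for $t\ge\tau$, then $|x_t-Gw|_\delta\le\frac14$ for $t\ge\tau+D$ and every $\delta$.

D) Commands that agree up to time $t$ give trajectories that agree up to time $t$.

*Proof.* The number $1$ is not a zero. Indeed, if $v^\top(A-I)+w^\top C=0$ and $v^\top B=0$, multiplication by $G$ gives $w=0$, and controllability gives $v=0$.

Let $\beta$ be the greatest common divisor of the maximal minors of
$$\Sigma(q)=\begin{bmatrix}I-qA&-qB\\ C&0\end{bmatrix}.$$
Then $\beta(1)\ne0$, and the nonzero roots of $\beta$ are the reciprocals of the nonzero zeros. The adjugate formula for each minor and Bézout's identity give a polynomial matrix $\Theta$ with $\Sigma\Theta=\beta I$.

Factor $\beta=b\beta_1\beta_2$, where $b$ collects the roots in $(0,1)$ and $\beta_1$ those in $(1,\infty)$. Each root $\nu$ of $\beta_2$ has a power with $\operatorname{Re}\nu^j\le0$, $j\ge1$. It is thus a root of
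$$q^{2j}-2\operatorname{Re}(\nu^j)q^j+|\nu|^{2j},$$
which has nonnegative coefficients. Multiply these polynomials, with multiplicity, and normalize. The result is a multiple $\pi(q)=\sum_{i=0}^D\pi_iq^i$ of $\beta_2$ with $\pi_i\ge0$ and $\pi(1)=1$.

Define $y$ by A), and define sequences $e,u$ by the generating functions
$$\begin{bmatrix}e(q)\\u(q)\end{bmatrix}=F(q)\frac{\Delta g(q)}{b(q)},\qquad F=\frac{\pi}{\beta_1\beta_2}\,\Theta\begin{bmatrix}-G\\0\end{bmatrix}.$$
The matrix $F$ has no pole in the closed unit disc. The quotient $\Delta g/b$ is a polynomial without constant term. Hence $(e,u)$ decays exponentially and $e_0=0$.

Multiplication by $\Sigma$ gives
$$e_{t+1}=Ae_t+Bu_t-G(y_{t+1}-y_t),\qquad Ce_t=0.$$
Thus $x_t=Gy_t+e_t$ solves (1), proving A). Property D) holds because $b(0)\neq0$, so $F/b$ is a formal power series in $q$.

On the unit circle, $F/b$ has an absolutely summable Laurent series. Therefore
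$$\|e_t\|+\|u_t\|\le c\max_i\|g_i-g_{i-1}\|.$$
For small enough $\lambda$, this gives B) and $\|e_t\|_P\le\frac14$. In the situation of C), $y$ is constant from time $\tau+D$. From then on, $(e,u)$ is a square-summable trajectory with zero output. Hence $e_t\in\mathcal V$ and $|e_t|_\delta=\|e_t\|_P$. ∎

Let $m=\deg b$. The next lemma restores divisibility through small corrections made in advance.

**Lemma 4 (Pulses).**

A) If $m\ge1$, then for every integer $M\ge0$ there is a real polynomial $\varrho_M$ of degree less than $m$ such that $b$ divides $q^M-(1-q)\varrho_M$ and $\|\varrho_M\|_1\le c\gamma^{-M}$.

B) For $\delta\in(0,\frac14]$, there is an integer $0\le M\le\Phi(\delta)+c$ with the following property. Let $g^0$ be a command with increments at most $\lambda/2$ that is constant from time $\tau$. Then some executable command $g$ has the same initial and final values, is constant from time $\tau+M+m$, and satisfies $\|g_t-g^0_{t-M}\|\le\delta/4$.

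*Proof.* Multiplication by $q$ on $\mathbb R[q]/(b)$ has spectral radius $1/z_*<1/\gamma$. In particular, $1-q$ is invertible there. Taking $\varrho_M$ to represent $q^M(1-q)^{-1}$ proves A).

If $m=0$, then B) holds with $M=0$ and $g=g^0$. Otherwise, choose $M\le\Phi(\delta)+c$ with $\|\varrho_M\|_1\le\delta/2$, and set
$$g_t=g^0_{t-M}-\sum_{i=0}^{m-1}\varrho_{M,i}\,(g^0_{t-i}-g^0_{t-i-1}).$$
Then $\Delta g=(q^M-(1-q)\varrho_M)\Delta g^0$ is divisible by $b$. Its coefficients have norm at most $(1+\delta)\lambda/2\le\lambda$. The remaining claims follow from the formula for $g_t$. ∎

By A), an increment $v$ at time $t+M$ can be *balanced* by adding the *pulse* $-\varrho_{M,i}v$ to the command at times $t+i$, $0\le i<m$. Their joint contribution to $\Delta g$ is divisible by $b$.

We now prove Lemma 2. Let $g^0$ move from $w_{j-1}$ to $w_j$ in $\tau=\lceil2\|w_j-w_{j-1}\|/\lambda\rceil$ equal increments. Apply Lemma 4B, and let $\chi$ be the state trajectory from Lemma 3. Its positions lie within $\delta/4$ of the link. Fix $t_0\ge1$ with $\theta^{t_0}\le\frac14$, and take
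$$\tau_j=\tau+M+m+D+t_0.$$

For $e\in\mathcal N$, add $A_K^te$ to the state $\chi_t$ and $KA_K^te$ to its input. By Lemmas 1 and 3, the result is a $j$-maneuver from $Gw_{j-1}+e$. This proves the first inclusion in (8). The feedback $K(x-Gw_j)$ shows that $Gw_j+\frac12\mathcal N\subseteq\mathcal X_j$. The $j$-maneuvers form a compact convex set, so $\mathcal X_j$ is compact and convex, and the second inclusion follows.

The function $V_j$ is convex and lower semicontinuous, as a partial minimum of a continuous convex function over a compact convex set. It vanishes at $Gw_j$.

Given any $j$-maneuver, drop its first step and append the input $K(x_{\tau_j}-Gw_j)$. The result is again a $j$-maneuver, so all states of a $j$-maneuver lie in $\mathcal X_j$. Under this shift, the quadratic part of (6) decreases by the first stage cost. The penalty part shrinks by a factor of at least $\omega_j$, because $\psi_j(x_{\tau_j})=0$. Taking as terminal input the first input $u$ of a minimizing maneuver, we obtain
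$$V_j(x^+)\le V_j(x)-\ell(x,u,w_j),\qquad V_j(x^+)\le S_j+V_j(x)/\omega_j. \tag{10}$$

This verifies Assumption 2 at the nodes. At other parameters it follows from Lemma 1, with input $K(x-Gp(s))$. By (8), the terminal set at such a parameter lies in that of the next node. Hence the maximum in (3) is attained at a node whenever its feasible set is nonempty. ∎

### C. Proof of Theorem 1

By (8), $x_0\in\mathcal X_1$, so $s_0$ exists. Under either rule, shifting the previous plan and appending the terminal input for $s_k$ gives a feasible point of (4). By induction, the closed loop is well defined and admissible.

Suppose $s_k=\sigma_j$. Comparing the optimal plan with this shifted plan and using (10) gives
$$V_j(\xi_{N|k})\le2S_j+V_j(\xi_{N|k-1})/\omega_j.$$
On $\mathcal X_j$, we have $V_j\le S_j+\tau_j\omega_j^{\tau_j}\bar\psi_j$. Since $\omega_j\ge2$, after $\tau_j$ consecutive OCPs at this node the final predicted state $\xi$ satisfies
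$$\omega_j\psi_j(\xi)\le V_j(\xi)\le5S_j+\tau_j\bar\psi_j\le\omega_j/2.$$
Thus $\xi\in Gw_j+\mathcal N$. If $j\le n$, this set lies in $\mathcal X_{j+1}$, so the governor advances. Consequently,
$$k^*\le\sum_{j=1}^n\tau_j\le c(n+L)+n\Phi(\epsilon).$$

From time $k^*$, the shifted plan shows that the optimal cost decreases by at least $\ell(x_k,u_k,r)$ per step. These stage costs are summable, so $x_k\to Gr$. Under (5), we have $y_k\in\mathcal K_{n+1}=r+\delta\mathcal B$ for $k\ge k^*+N$. ∎

### D. Proof of Theorem 2

The proof follows a weighted average of the future heights of the vehicle. A certificate pins this average near the current height in the middle of each horizontal leg. From there, it can grow only geometrically.

*The weighted average.* Take a real left null vector of (2) at $z$. Its output component is nonzero by controllability. After scaling, we obtain a vector $\vartheta$ and a unit vector $e_2$ with
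$$\vartheta^\top B=0,\qquad \vartheta^\top A=z\vartheta^\top-(z-1)e_2^\top C.$$
Call $e_2^\top y$ the *height* of $y$. The quantity $\eta=\vartheta^\top x$ obeys
$$\eta_{k+1}=z\eta_k-(z-1)e_2^\top y_k. \tag{11}$$
Since $AG=G$, we have $\vartheta^\top G=e_2^\top$. Thus $|\eta-e_2^\top y|\le c_1:=\max_{e\in\mathcal E}|\vartheta^\top e|$ along admissible trajectories. Positions grow at most linearly, so iterating (11) shows that every infinite admissible trajectory satisfies
$$\eta_0=(1-z^{-1})\sum_{j\ge0}z^{-j}e_2^\top y_j. \tag{12}$$

*The task.* Extend $e_2$ to an orthonormal basis $e_1,\dots,e_d$ and use these coordinates. Let $W=4N+12+2c_1$. Consider a staircase starting at $a=0$, with arclength $\alpha\in[0,(2J+\frac12)W]$. Leg $i$ is the part with $|\alpha-iW|\le W/2$. Even legs have direction $e_1$ and odd legs have direction $e_2$.

Let $r$ be the endpoint, and let $\Omega$ be the sum of the staircase and $[-2\epsilon,2\epsilon]^d$. The function $\alpha(y)=(e_1+e_2)^\top y$ equals arclength on the staircase. Each point of $\Omega$ has a base point on the staircase that differs from it by at most $2\epsilon$ in height and at most $1$ in $\alpha$.

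*The benchmark.* Let $g^0$ follow the staircase with increments at most $\lambda/2$, holding each corner for $D+1$ steps. This can be done in $cJN$ steps. Apply Lemma 4B with $\delta=\epsilon$.

Any $D+2$ consecutive values of the resulting command lie within $\epsilon/4$ of one leg. By Lemma 3A, so does each segment $[y_k,y_{k+1}]$. The trajectory is therefore admissible with clearance $\epsilon$, and $T_{\rm opt}\le c(JN+\log(1/\epsilon))$.

*Certified trajectories.* Assume $T<\infty$, and let $t_i$ be the first time with $\alpha(y_{t_i})\ge iW$. Then $t_{2J}\le T$. Since $\alpha$ changes by at most $2$ per step, $T\ge JW\ge JN$.

Fix an even $i<2J$, and let $\bar h$ be the height of leg $i$. Let $t$ be the last time before $t_{i+1}$ with $\alpha(y_t)\le iW+2$. Then $t\ge t_i$, and $\alpha(y_k)\ge iW$ for $t\le k\le t_{i+1}$.

Every point of $\Omega$ within distance $N+1$ of $y_t$ has its base point on leg $i$, because $2N+5<W/2$. Its height is thus within $2\epsilon$ of $\bar h$. This applies to the positions $\hat y_0,\dots,\hat y_N$ of a certificate for $x_t$. By convexity, it also applies to
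$$\hat y_N+\frac{\hat y_j-\hat y_N}{j-N},\qquad j>N.$$
Hence $e_2^\top\hat y_j\le\bar h+2\epsilon+4\epsilon j$ for all $j$. With $\tilde\eta=\eta-\bar h+2\epsilon$, equation (12) yields
$$\tilde\eta_t\le\frac{4z\epsilon}{z-1}.$$

For $t\le k\le t_{i+1}$, the actual height is at least $\bar h-2\epsilon$. Equation (11) then gives $\tilde\eta_{k+1}\le z\tilde\eta_k$. At time $t_{i+1}$, the height is at least $\bar h+W/2-2$, so $\tilde\eta_{t_{i+1}}\ge W/2-2-c_1\ge1$. It follows that
$$t_{i+1}-t_i\ge\log_z\frac{z-1}{4z\epsilon}.$$
Summing over the $J$ even indices proves (9).

If the rank drops by at least two, the output components of the left null vectors span at least a plane. Choose $e_1$ among them as well. The same argument, with the coordinates exchanged, then applies to odd $i$, and we already have $T\ge JW\ge2JN$. The segment condition was not used in either lower bound. ∎

### E. Proof of Theorem 3

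Theorem 1 suffices if $m=0$, if $a=r$ (using the polygon with no links), or if $N$ is below a constant. Exclude these cases, and set
$$H=\lfloor N/3\rfloor,\qquad h=\Big\lfloor\frac{H}{4(D+m+1)}\Big\rfloor,\qquad\Lambda=\gamma^{H/4}.$$
We may assume that
$$h\ge1,\qquad\Lambda\ge4^d,\qquad H\Lambda\sup_{M\ge H/2}\|\varrho_M\|_1\le\lambda/16. \tag{13}$$

First make the polygon simple, without increasing $n$ or $L$. Inductively, simplify the part after the first link, then follow the first link only until it meets that part. Next, subdivide the polygon into $n'\le n+L/\lambda$ nondegenerate links of length at most $\lambda$. Denote the new vertices by $w_j$. Group the links into $\lceil n'/h\rceil$ consecutive blocks of at most $h$ links.

*Step 1: Frontiers.* For a point $w$ of a block, the arc from the start of the block to $w$ consists of at most $h$ *pieces*. These are full links and possibly an initial part of one link. Define
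$$Z(w)=\operatorname{conv}\big(\epsilon\mathcal B\cup\{\pm v\mid v\text{ is the displacement along a piece of }w\}\big).$$
This symmetric convex body grows continuously as $w$ advances through the block, and $\epsilon\mathcal B\subseteq Z(w)\subseteq\mathcal B$.

Let $f_0=a$. Given $f_{l-1}\ne r$, work in the block in which the path continues from $f_{l-1}$. Let $f_l$ be the last point of that block with
$$Z(f_l)\subseteq\Lambda Z(f_{l-1}). \tag{14}$$
If $f_l$ is not the end of the block, continuity shows that $Z(f_l)$ contains a boundary point $v$ of $\Lambda Z(f_{l-1})$. The sets
$$\tfrac12Z(f_{l-1})+\big(\tfrac i\Lambda-\tfrac12\big)v,\qquad i=0,\dots,\lfloor\Lambda\rfloor,$$
lie in $Z(f_l)$ and have disjoint interiors. The volume therefore grows by a factor of at least $2^{-d}\Lambda\ge\sqrt\Lambda$. Its total growth in a block is at most $\epsilon^{-d}$. Hence $f_{l^*}=r$ for some
$$l^*\le\lceil n'/h\rceil\Big(1+\frac{8d\log_\gamma(1/\epsilon)}{H}\Big). \tag{15}$$

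*Step 2: Laps.* A command *traverses* a piece by holding its midpoint for $m$ steps and then its far endpoint for $D+1$ steps. Let $w$ lie on the arc from $f_{l-1}$ to $f_l$. *Lap $l$ to $w$* traverses the pieces of $f_{l-1}$ backward to the start of the block, and then the pieces of $w$ forward. It is *complete* if $w=f_l$.

A lap takes at most $2h(D+m+1)\le H/2$ steps. Schedule lap $l$ at the beginning of the period
$$I_l=\{(l+1)H+1,\dots,(l+2)H\},$$
and keep the command constant outside the laps.

By (14), each increment of lap $l$ to $w$ has the form
$$\Lambda\Big(v_0+\sum_{i\ge1}\alpha_iv_i\Big),\qquad\|v_0\|\le\epsilon,\quad|\alpha_i|\le1,$$
where the $v_i$, $i\ge1$, are the displacements along the pieces of $f_{l-1}$ in the current block. If there are any such pieces, the complete lap $l-1$ belongs to the same block and traverses them forward.

Balance the term $\Lambda\alpha_iv_i$ by a pulse during the $m$ steps at which that forward traversal holds the midpoint of piece $i$. Balance $\Lambda v_0$ by a pulse in the first $m$ steps of $I_{l-1}$. Fix these choices once for each pair $(l,w)$.

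Consider the command made of the complete laps $1,\dots,l-1$, lap $l$ to $w$, and all their pulses. Its increment polynomial is divisible by $b$. Each pulse starts at least $H/2$ steps before its increment. A lap has at most $H$ increments, and pulses for different laps occupy different periods.

By (13), the total pulse at any time is therefore $\alpha v+v'$, with $|\alpha|\le\lambda/16$ and $\|v'\|\le\lambda\epsilon/16$. Here $v$ is the displacement along the piece whose midpoint is being held, and $v=0$ if there is none. The total pulse has norm at most $\lambda/8$. All increments are thus at most $\lambda/2+\lambda/4$, and the command is executable.

The term $\alpha v$ keeps the command on its piece. Since endpoints are held for at least $D+1$ steps, any $D+2$ consecutive values lie within $\epsilon/16$ of one link. By Lemma 3A, so does every segment of the resulting trajectory.

*Step 3: Nominal plans.* Put $r_{-1}=a$. For $(l-1)H\le k<lH$, obtain $r_k$ by advancing from $r_{k-1}$ to the next vertex, without passing $f_l$. Since $h\le H$, we have $r_{lH-1}=f_l$. Let $\bar k<l^*H$ be the first time with $r_{\bar k}=r$.

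Let $g^k$ be the command of Step 2 for the pair $(l,r_k)$, and let $\chi^k$ be its state trajectory. Put $g^{-1}\equiv a$. The commands $g^k$ and $g^{k-1}$ agree up to time $lH>k$. Moreover, $g^k$ equals $r_k$ from time $(l+1)H+\lfloor H/2\rfloor$, while $D\le H/2$ and $k+N\ge(l+2)H$. Lemma 3 gives, for every $\delta$,
$$\chi^k_k=\chi^{k-1}_k,\qquad|\chi^k_{k+N}-Gr_k|_\delta\le\tfrac14. \tag{16}$$

*Step 4: Realization by the PathFG.* Each $r_k$ with $-1\le k<\bar k$ lies in a unique half-open link $[w_{j-1},w_j)$. Choose $\delta\le\epsilon$ so small that each of these finitely many points is farther than $2\delta$ from all later links. This is possible because the polygon is simple.

Use the ingredients of Section III-B with this $\delta$. For $k\le\bar k$, take
$$\mathcal Z_{i|k}=\big\{(x,u)\ \big|\ u\in\mathcal U,\ x\in\chi^k_{k+i}+\tfrac14\mathcal N,\ Ax+Bu\in\chi^k_{k+i+1}+\tfrac14\mathcal N\big\}.$$
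These sets are compact and convex. They lie in $\mathcal Z(\Omega)$ by Step 2 and Lemmas 1 and 3B.

We claim that, for $0\le k\le\bar k+1$,
$$x_k\in\chi^{k-1}_k+\tfrac14\mathcal N,\qquad\xi_{N|k-1}\in Gr_{k-1}+\tfrac12\mathcal N. \tag{17}$$
This holds at $k=0$. Suppose it holds at some $k\le\bar k$, and let $r_{k-1}\in[w_{j-1},w_j)$. By (8), $\xi_{N|k-1}\in\mathcal X_j$. By the choice of $\delta$, its position lies in no later cell. Hence (3) gives $s_k=\sigma_j$.

By (16) and (17), $x_k\in\chi^k_k+\frac14\mathcal N$. Tracking $\chi^k$ with the gain $K$ therefore satisfies the stage constraints. By (16), every plan that satisfies them ends in $Gr_k+\frac12\mathcal N$. This set lies in $\mathcal X_j$, because $r_k\in[w_{j-1},w_j]$. Thus (4) is feasible, and its solution yields (17) at time $k+1$.

At time $\bar k+1$, equations (8) and (17) give $s_{\bar k+1}=1$. From then on, update the stage sets by (5). The shifted plan is feasible, and the last paragraph of Appendix C gives $x_k\to Gr$ and $T\le l^*H+N$. Since $h\ge N/c$, the bound (15) completes the proof. ∎
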